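# An approximation scheme for minimizing weighted average response time in fixed-priority systems with constrained deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies priority assignment for sporadic tasks with constrained deadlines on one processor. All deadlines must be met, and a weighted sum of the worst-case response times is to be minimized. Zhao and Zeng (2019) solved the case in which all nonzero weights are equal, both for the exact analysis of preemptive scheduling and for the standard sufficient analysis of non-preemptive scheduling. For the same two analyses and arbitrary nonnegative weights, we compute a schedulable assignment within a factor $1+\varepsilon$ of the optimum. The algorithm performs polynomially many fixed-point computations, each pseudo-polynomial like an ordinary response time analysis. The rest of its running time is $2^{2^{O(1/\varepsilon)}}$ times a polynomial whose degree does not depend on $\varepsilon$. We also prove that both problems are strongly NP-hard, even with implicit deadlines and two harmonic periods, so the dependence on $1/\varepsilon$ cannot be polynomial unless P = NP. As a special case, we obtain an efficient polynomial-time approximation scheme for total weighted completion time on one machine with hard deadlines.

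**Keywords** Weighted average worst-case response time · Priority assignment · Approximation scheme · Design optimization

## 1 Introduction

A real-time system often has many schedulable priority assignments, and they are not equally good. The quality of a control loop, or the latency of a chain of tasks and messages, depends on the actual worst-case response times (WCRTs). Some tasks matter far more than others in this respect. A natural design goal is therefore to minimize a *weighted* sum of WCRTs over all schedulable assignments.

Zhao and Zeng (2019, Theorems 1, 3 and 7) solved this problem for weights in $\{0,1\}$. Their *WCET Monotonic* strategy fills the priority levels from the bottom. At each level it takes a schedulable task of weight zero if there is one, and otherwise a schedulable task with the largest worst-case execution time (WCET). For general weights they gave a heuristic. They proved it optimal for preemptive systems whose total WCET is at most the smallest deadline, and gave no worst-case bound otherwise.

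Results from machine scheduling do not close this gap. If all periods are long, the preemptive problem becomes that of minimizing total weighted completion time on one machine with hard deadlines. Even for this special case, the best published guarantees we know at the original processor speed are a factor $4+\varepsilon$ in polynomial time (Cheung et al. 2017) and $1+\varepsilon$ in quasi-polynomial time (Antoniadis et al. 2017). The approximation scheme of Megow and Verschae (2018) does not allow deadlines. None of these models includes blocking by lower priority tasks.

We treat arbitrary nonnegative weights under both analyses for which WCET Monotonic was proved optimal. The contributions are the following.

- We show that the WCRTs in all schedulable assignments can be read from a single function, the *delay curve*, which does not depend on the priorities.
- We extend the exchange of two tasks behind WCET Monotonic to an exchange of whole batches. It preserves all deadlines, and its error is at most six times the largest weight allowed in the batch, however many tasks the batch contains.
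- We derive a $(1+\varepsilon)$-approximation algorithm (Theorem 1). Apart from polynomially many pseudo-polynomial evaluations of the delay curve, it is an efficient polynomial-time approximation scheme (EPTAS): its running time is a function of $\varepsilon$ times a fixed polynomial.
- We prove strong NP-hardness under both analyses (Theorem 9). This excludes a fully polynomial scheme unless P = NP.

Section 2 gives the model and the main theorem. Section 3 introduces the delay curve, and Sect. 4 proves the exchange lemmas. Section 5 uses them to build small families of partial assignments, which Sect. 6 combines into the approximation scheme. Section 7 proves hardness, and Sect. 8 gives extensions. Related work and conclusions follow in Sects. 9 and 10.

## 2 System model and notations

A system $\Gamma$ consists of $n$ sporadic tasks on one processor. We identify task $\tau_i$ with its index $i$. It has a WCET $C_i$, a period $T_i$ and a deadline $D_i\le T_i$, all positive integers, and an integer weight $\beta_i\ge0$. Let $D_{\max}$ be the largest deadline and $\|\Gamma\|$ the binary length of the input.

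For a set $S$ of tasks, $C(S)$ is its total WCET, $\beta(S)$ its total weight, and $M(S)$ its largest WCET, with $M(\emptyset)=0$. We write $S+j$ and $S-j$ for adding and removing one task, and $z^+=\max\{z,0\}$. The tasks of higher and lower priority than $i$ form the sets $hp(i)$ and $lp(i)$.

Let $\theta=0$ for *preemptive* and $\theta=1$ for *non-preemptive* scheduling. The *delay* $d_i$ and the WCRT $R_i$ of task $i$ are

$$
d_i=\min\Big\{t>0:\ C_i+\theta\big(M(lp(i))-C_i\big)^+ +\sum_{j\in hp(i)}\Big\lceil \frac{t}{T_j}\Big\rceil C_j\le t\Big\},\qquad R_i=d_i+\theta C_i. \tag{1}
$$

A minimum over the empty set is $\infty$. For $\theta=0$, this is the exact analysis of Joseph and Pandya (1986). For $\theta=1$, it is the sufficient analysis of Davis et al. (2007), in the form used by Zhao and Zeng (2019, Eqs. (7)–(9)). Throughout the paper, WCRTs and schedulability refer to (1). The problem is to choose distinct priorities that solve

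$$
\min\ \sum_{i\in\Gamma}\beta_iR_i\qquad\text{s.t.}\quad R_i\le D_i\ \ \forall i\in\Gamma. \tag{2}
$$

By an *evaluation* we mean one computation of the function in (4) below. It is done by the usual fixed-point iteration, in $O(n\sum_j\lceil D_{\max}/T_j\rceil)$ arithmetic operations.

**Theorem 1** *Let $\theta\in\{0,1\}$ and $0<\varepsilon\le1$. There is a deterministic algorithm that either correctly reports that (2) is infeasible, or returns a schedulable assignment whose objective value is at most $1+\varepsilon$ times the optimum. It uses $O(\|\Gamma\|^2/\varepsilon)$ evaluations and $2^{2^{O(1/\varepsilon)}}\|\Gamma\|^{O(1)}$ additional time.*

In particular, the algorithm is an EPTAS in the ordinary sense when the ratios of the periods are polynomially bounded. For general periods, the evaluations cannot be replaced by polynomial-time work unless P = NP, because deciding feasibility in the preemptive case is already NP-hard (Ekberg and Yi 2017).

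## 3 The concept of delay curve

All lists in this paper contain distinct tasks and run *from the lowest priority upward*. We use the same symbol for a list and for its set of tasks.

**Definition 1** Let $Q(S)=C(S)-\theta M(S)$. The *relief* of a task $j\notin S$ above $S$ is

$$
x(S,j)=\min\{C(S),\,Q(S)+C_j\}=C(S)-\theta\big(M(S)-C_j\big)^+. \tag{3}
$$

In a list $\sigma$, the relief of $j$ above its predecessors is denoted by $x_j^\sigma$.

**Definition 2** A set $S$ *dominates* $S'$, written $S\succeq S'$, if $C(S)\ge C(S')$ and $Q(S)\ge Q(S')$. We write $S\succ S'$ if both inequalities are strict.

**Lemma 2** *The following properties hold.*

*(a) The relief $x(S,j)$ equals $C(S)$ if $\theta=0$, and $Q(S+j)$ if $\theta=1$. In both cases $Q(S)\le x(S,j)\le Q(S+j)$. Hence every set dominates its subsets, and reliefs are non-decreasing along every list.*

*(b) If $S\succeq S'$ and $j\notin S\cup S'$, then $x(S,j)\ge x(S',j)$.*

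*(c) If $S\succeq S'$ and $K$ is disjoint from $S\cup S'$, then $S\cup K\succeq S'\cup K$. The same is true for $\succ$.*

**Proof** For $\theta=0$ we have $Q=C$, and all claims are immediate. For $\theta=1$,

$$
Q(S+j)=C(S)+C_j-\max\{M(S),C_j\}=\min\{C(S),\,Q(S)+C_j\}.
$$

Together with $Q(S)\le C(S)$, this gives (a) and (b). It also gives (c), by adding the tasks of $K$ one at a time. □

**Definition 3** For integers $0\le x<C(\Gamma)$, the *delay curve* of $\Gamma$ is

$$
h(x)=\min\Big\{t\in(0,D_{\max}]:\ \sum_{j\in\Gamma}\Big\lceil\frac t{T_j}\Big\rceil C_j-x\le t\Big\}. \tag{4}
$$

The *threshold* $r_j$ of task $j$ is the least $x$ with $h(x)\le D_j-\theta C_j$.

The curve is non-increasing, and its finite values are positive integers. Each threshold can be found by binary search.

**Definition 4** A task $j\notin S$ is *available above* $S$ if $x(S,j)\ge r_j$. A list disjoint from a set $A$ is a *chain above* $A$ if each of its tasks is available above the union of $A$ and its predecessors. A *chain* is a chain above $\emptyset$. It is *complete* if it contains all of $\Gamma$.

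**Lemma 3** *Suppose that a list $\sigma$ occupies the lowest priority levels. All its tasks meet their deadlines if and only if $\sigma$ is a chain. In that case $d_i=h(x_i^\sigma)$ for every $i\in\sigma$.*

**Proof** Write $x_i=x_i^\sigma$. By (3), the inequality in (1) is

$$
C(\Gamma)-x_i+\sum_{j\in hp(i)}\Big(\Big\lceil\frac t{T_j}\Big\rceil-1\Big)C_j\le t. \tag{5}
$$

The inequality defining $h(x_i)$ is (5) with the sum extended to all of $\Gamma$. The added terms are nonnegative, so $d_i\le h(x_i)$. Thus the tasks of a chain meet their deadlines.

Conversely, suppose that all tasks of $\sigma$ meet their deadlines. Let $i\in\sigma$ and $j\in lp(i)+i$. Then $x_j\le x_i$ and $hp(j)\supseteq hp(i)$, so (5) gives $d_i\le d_j\le D_j\le T_j$. Consequently, all the added terms vanish at $t=d_i$, and $h(x_i)\le d_i$. It follows that $h(x_i)=d_i\le D_i-\theta C_i$, and so $x_i\ge r_i$. □

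**Example 1** The non-preemptive system in Table 1 of Zhao and Zeng (2019) has WCETs $29,27,2,73,49$, and periods and deadlines $300,100,150,350,250$. The list $(4,5,1,3,2)$ has reliefs $0,49,78,80,107$. At these points $h$ takes the values $236,160,129,100,73$. Adding the WCETs gives the WCRTs $309,209,158,102,100$, in agreement with their Table 2.

The term $\theta\sum_i\beta_iC_i$ in (2) is a nonnegative constant. It therefore suffices to approximate the minimum of $\sum_j\beta_jh(x_j^\sigma)$ over complete chains $\sigma$. One unit of relief can decide whether a deadline is met, so we never round WCETs or reliefs.

## 4 Exchanging single tasks and batches

In this section, tasks are drawn from a fixed subset $\Gamma'\subseteq\Gamma$, while the thresholds remain those of $\Gamma$. The weights are assumed to be positive multiples of $1/n$, as they will be after the rounding in Sect. 5.

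Algorithm 1 gives two ways to extend a chain whose task set is $A$. In the operation `Batch`, a task is called *light* if its weight is at most $\mu$.

**Algorithm 1** Operations for extending a chain $A$

```
1: function Single(c)
2:     among the tasks j available above A with ⌈β_j⌉ = c,
       append one of largest WCET, if any exists
3: function Batch(μ, Δ)
4:     among the chains above A that consist of light tasks and have
       weight at most Δ, append a chain G that maximizes Q(A ∪ G)
5:     among the light tasks available above A ∪ G,
       append one of largest WCET, if any exists
```

We write $G^+$ for the whole list appended by `Batch`. Thus $\beta(G^+)\le\Delta+\mu$.

**Lemma 4** *`Batch` can be executed in time polynomial in the input length and $\Delta$.*

**Proof** A task $j$ is available above $S$ exactly when $C(S)\ge r_j$ and $Q(S)\ge r_j-C_j$. Sort the light tasks outside $A$ twice, once by $r_j$ and once by $r_j-C_j$.

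A *walk* starts with $S=A$ and moves a pointer through each sorted list. The first pointer may pass its next task $j$ if $C(S)\ge r_j$. The second may pass its next task $j$ if $Q(S)\ge r_j-C_j$. As soon as both pointers have passed a task, the walk either adds it to $S$ or rejects it permanently. Since $C(S)$ and $Q(S)$ never decrease, the added tasks form a chain above $A$.

Conversely, let $L$ be any chain of light tasks above $A$. Consider a walk that accepts exactly the tasks of $L$ among those offered, and continues until neither pointer can move. Suppose it misses a task of $L$, and let $j$ be the first such task in the order of $L$. By Lemma 2, $j$ is available above the final set $S$. Since the lists are sorted, neither pointer can have stopped without passing $j$. Hence $j$ was added, a contradiction.

The state of a walk consists of the two pointers, $M(S)$, and $\beta(S\setminus A)\le\Delta$. There are $O(n^4(\Delta+1))$ states. Among walks reaching the same state, one with the largest $C(S)$ also has the largest $Q(S)$, and can repeat every continuation of the others. Dynamic programming that keeps this walk for each state therefore finds $G$. □

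The next lemma is the WCET Monotonic exchange in our notation.

**Lemma 5** *Let $Y$ be a chain above $A$ whose first task is $j$, and let $j'$ be the task chosen by `Single`$(\lceil\beta_j\rceil)$. Put $j'$ in the place of $j$ and, if $j'$ occurs later in $Y$, put $j$ in that later place. The result is a chain above $A$. If $P$ and $P'$ are old and new prefixes of equal length, then $A\cup P'\succeq A\cup P$ and $\beta(P')\le\beta(P)+1$.*

**Proof** We have $C_{j'}\ge C_j$, so $\{j'\}\succeq\{j\}$. As a set, $P'$ is either $P$ or $P-j+j'$. Lemma 2(c) gives the dominance, and $\lceil\beta_{j'}\rceil=\lceil\beta_j\rceil$ gives the weight bound. The tasks other than $j$ and $j'$ stay available by Lemma 2(b). Both $j$ and $j'$ are available above $A$, and hence in their new places. □

The analogous statement for `Batch` is harder. The batch $G^+$ may take many tasks that an optimal chain needs later in order to reach tight thresholds. The next lemma shows that these tasks can be replaced by others of almost the same total weight.

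**Lemma 6** *Let $L$ be a chain of light tasks above $A$ with $\beta(L)\le\Delta$.*

*(a) $A\cup G^+\succeq A\cup L$.*

*(b) For every $X\subseteq G^+\setminus L$, there is a set $Z\subseteq L\setminus G^+$ such that*

$$
A\cup G^+\cup Z\succeq A\cup L\cup X,\qquad \beta(Z)\le\beta(X)+3\mu. \tag{6}
$$

**Proof** (a) The choice of $G$ gives $Q(A\cup G)\ge Q(A\cup L)$. If also $C(A\cup G)\ge C(A\cup L)$, we are done. Otherwise $\theta=1$ and $M(A\cup L)>M(A\cup G)$. A task $j$ of largest WCET in $A\cup L$ then lies in $L\setminus G$. By Lemma 2(a),

$$
r_j\le Q(A\cup L)\le Q(A\cup G)\le x(A\cup G,j).
$$

So $j$ is a candidate in Line 5, and $C(A\cup G^+)\ge Q(A\cup G)+C_j\ge C(A\cup L)$.

(b) It is enough to prove the statement with $G$ in place of $G^+$. To see this, apply that version to $X\cap G$, and suppose that Line 5 appends a task $y$. If $y\in X$, then $y\notin L\cup G$, and we add $y$ to both sides by Lemma 2(c). Otherwise we add it to the left side only. In either case we then delete $y$ from $Z$ if it occurs there.

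So let $X\subseteq G\setminus L$, and define

$$
K=G\cap(L\cup X),\qquad G_0=G\setminus K,\qquad L_0=L\setminus G.
$$

Then $L\cup X$ is the disjoint union of $K$ and $L_0$. We order $L_0$ as in $L$.

For a set $S$, let $S^\circ$ be $S$ without one task of largest WCET if $\theta=1$ and $S\ne\emptyset$, and let $S^\circ=S$ otherwise. In all cases $C(S^\circ)=Q(S)$.

Let $U$ be the longest prefix of $L_0$ with $Q(U)\le Q(G_0)$, and put $Z=L_0\setminus U^\circ$. We have

$$
Q(U^\circ)\le C(U^\circ)=Q(U)\le Q(G_0)\le C(G_0),
$$

so $G_0\succeq U^\circ$. Adding $A\cup K\cup Z$ to both sides proves the dominance in (6). For the weight bound there are two cases.

**Case 1** $U=L_0$. Then $Z$ contains at most one task, and $\beta(Z)\le\mu$.

**Case 2** $U\ne L_0$. Let $V$ consist of $U$ and the next task of $L_0$. Then

$$
C(V)\ge Q(V)>Q(G_0)=C(G_0^\circ)\ge Q(G_0^\circ),
$$

so $V\succ G_0^\circ$. Let $K'=G\setminus G_0^\circ$, which consists of $K$ and at most one further task. Put $E=V\cup K'$. Lemma 2(c) gives $Q(A\cup E)>Q(A\cup G)$.

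We claim that $E$ can be ordered as a chain above $A$. Start with the shortest prefix of $L$ that contains $V$. This is a chain above $A$, and its tasks outside $V$ lie in $L\cap G\subseteq K'$. Append the remaining tasks of $K'$ in the order of $G$.

Consider an appended task $j$, and let $K'_j$ be the set of tasks of $K'$ that precede it in $G$. Its predecessors in $G$ are contained in $G_0^\circ\cup K'_j$. Its new predecessors include $V\cup K'_j$. Since $A\cup V\cup K'_j\succeq A\cup G_0^\circ\cup K'_j$, the task is available in its new place. This proves the claim.

All tasks of $E$ are light, so the choice of $G$ forces $\beta(E)>\Delta$. Therefore

$$
\beta(V)+\beta(K)+\mu\ \ge\ \beta(E)\ >\ \beta(L)\ =\ \beta(K)+\beta(L_0)-\beta(X).
$$

This gives $\beta(L_0\setminus V)<\beta(X)+\mu$. The set $Z$ consists of $L_0\setminus V$ and at most two further light tasks, and (6) follows. □

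The set $Z$ depends on $X$. To repair a whole chain, we need these sets to be nested.

**Lemma 7** *Let the concatenation $LY$ be a chain above $A$, where $L$ consists of light tasks and $\beta(L)\le\Delta$. Each task of $Y\cap G^+$ can be replaced by a possibly empty list of tasks from $L\setminus G^+$, giving a list $Y'$, so that $G^+Y'$ is a chain above $A$. Moreover, every prefix $P$ of $Y$ and the corresponding prefix $P'$ of $Y'$ satisfy*

$$
A\cup G^+\cup P'\succeq A\cup L\cup P,\qquad \beta(G^+\cup P')\le\Delta+\beta(P)+6\mu. \tag{7}
$$

**Proof** Sort $L\setminus G^+$ by putting first a task $z$ of largest WCET, and then the others by non-increasing ratio $C_j/\beta_j$.

For a prefix $P$ of $Y$, let $X=P\cap G^+$. If $X=\emptyset$, put $Z_P=\emptyset$. Otherwise let $Z_P$ be the shortest prefix of the sorted list with weight at least $\beta(X)+4\mu$, or the whole list if there is no such prefix. The sets $Z_P$ are nested and grow only at tasks of $Y\cap G^+$. Replace each such task by the tasks that enter $Z_P$ there. Then $P'=(P\setminus G^+)\cup Z_P$. Since $\beta(Z_P)\le\beta(X)+5\mu$, the weight bound in (7) holds.

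We next show that

$$
A\cup G^+\cup Z_P\succeq A\cup L\cup X. \tag{8}
$$

For $X=\emptyset$, this is Lemma 6(a). Otherwise take $Z$ from Lemma 6(b). By Lemma 2(c), it suffices to prove $Z_P\succeq Z$. This is clear if $Z_P$ is the whole list. If it is not, then

$$
\beta(Z_P-z)\ge\beta(X)+3\mu\ge\beta(Z-z).
$$

Among the tasks other than $z$, those of $Z_P-z$ have the largest ratios, so $C(Z_P-z)\ge C(Z-z)$. The sets $Z_P$ and $Z+z$ have the same largest WCET. Hence $Z_P\succeq Z+z\succeq Z$.

Adding $P\setminus G^+$ to both sides of (8) gives the dominance in (7). By Lemma 2(b), every retained task of $Y$ is still available. Every inserted task of $L$ is available because $A\cup G^+$ dominates $A\cup L$, which contains its former predecessors. □

## 5 The concept of catalogue

Fix an integer $k\ge120$. For a function $f$ on reliefs, define

$$
\operatorname{cost}_f(\sigma)=\sum_{j\in\sigma}\beta_jf(x_j^\sigma).
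$$

**Definition 5** Let $\Gamma'\subseteq\Gamma$, let $\beta$ be nonnegative integer weights, and let $W>0$ be rational. The *catalogue* $\mathcal K(\Gamma',\beta,W)$ is built as follows. Scale the weights and $W$ by a common factor so that $W=2^k$, and round each weight up to a positive multiple of $1/n$. Let $N=2^{8k}$. Starting from the empty chain, execute on $\Gamma'$ every sequence of at most $N$ operations of Algorithm 1 with integer parameters in $[0,N]$. The catalogue is the set of resulting chains.

By Lemma 4, a catalogue has $2^{2^{O(k)}}$ members and can be computed in $2^{2^{O(k)}}$ times polynomial time. It represents all chains whose weight is not too large compared with $W$.

**Lemma 8** *Let $\omega$ be a chain in $\Gamma'$ with $\beta(\omega)\le2^kW$, and let $f$ be non-increasing with values in $[0,\rho]$. Then some $\sigma\in\mathcal K(\Gamma',\beta,W)$ satisfies $\sigma\succeq\omega$ and*

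$$
\operatorname{cost}_f(\sigma)\le\Big(1+\frac{88}k\Big)\operatorname{cost}_f(\omega)+8W\rho. \tag{9}
$$

**Proof** Inequality (9) is invariant under the scaling, so assume $W=2^k$. Until the last step we use the rounded weights. Rounding adds at most $1$ to $\beta(\omega)$ and at most $\rho$ to its cost. Put $\Phi=\operatorname{cost}_f(\omega)$.

**Step 1: Cutting $\omega$ into pieces.** Let $u_j$ be the total weight of the predecessors of $j$ in $\omega$. For $\ell\ge0$, define

$$
\lambda_\ell=W(1+1/k)^\ell,\qquad y_0=0,\qquad y_{\ell+1}=y_\ell+\lambda_\ell.
$$

Task $j$ belongs to *cell* $\ell=\ell(j)$ if $y_\ell\le u_j<y_{\ell+1}$. We have $\beta(\omega)\le4^k+1$ and $\lambda_{k^2}\ge4^k$, so only the cells $0,\dots,k^2$ contain tasks. For these cells $\lambda_\ell\le8^k$.

Take $s\in\{1,\dots,k\}$, to be chosen in Step 4, and put $\mu_\ell=\lceil2^{-s}\lambda_\ell\rceil$. Then

$$
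1\le2^{-s}\lambda_\ell\le\mu_\ell\le2^{1-s}\lambda_\ell\le\lambda_\ell. \tag{10}
$$

Call a task $j$ of $\omega$ *heavy* if $\beta_j>\mu_{\ell(j)}$. Each heavy task forms a *heavy piece*. Each maximal run of consecutive non-heavy tasks within a cell forms a *light piece*. This gives a decomposition $\omega=\omega_1\cdots\omega_m$. By (10), a cell has at most $2^s$ heavy tasks, so

$$
m\le(k^2+1)(2^{k+1}+1)\le8^k.
$$

Let $\nu_i$ be the value $\mu_\ell$ of the cell containing $\omega_i$. These are integers with $1\le\nu_1\le\dots\le\nu_m\le8^k$. We write $\omega_{\le i}=\omega_1\cdots\omega_i$.

**Step 2: Simulating the pieces.** We show that, for $a=0,\dots,m$, there is a chain $\eta=\eta_1\cdots\eta_m$ in $\Gamma'$ with the following properties for all $i$.

1. The prefix $\eta_{\le a}$ is produced by $a$ operations with integer parameters in $[0,N]$.
2. If $\omega_i$ is heavy, then $\eta_i$ is one task of weight greater than $\nu_i$. Otherwise $\eta_i$ is a possibly empty list of tasks, each of weight at most $\nu_i$.
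3. $\eta_{\le i}\succeq\omega_{\le i}$.
4. $\beta(\eta_{\le i})\le\beta(\omega_{\le i})+7\sum_{e\le\min\{a,i\}}\nu_e$.

For $a=0$, take $\eta=\omega$. To pass from $a-1$ to $a$, let $A=\eta_{\le a-1}$. Property 4 gives $\beta(\eta)\le4^k+1+7\cdot64^k\le N$, so the parameters used below are allowed.

If $\omega_a$ is heavy, execute `Single`$(\lceil\beta(\eta_a)\rceil)$ and apply Lemma 5. The weights of the two exchanged tasks have the same ceiling, so they compare in the same way with every integer $\nu_i$. This preserves Property 2. Lemma 5 gives Properties 3 and 4.

If $\omega_a$ is light, execute `Batch`$(\nu_a,\lceil\beta(\eta_a)\rceil)$ and apply Lemma 7 with $L=\eta_a$. The new piece $\eta_a$ is $G^+$, and inserted tasks join the piece of the task they replace. All removed and inserted tasks have weight at most $\nu_a$. Since the $\nu_i$ are non-decreasing, only light pieces change, and Property 2 is preserved. Properties 3 and 4 follow from (7), because $\lceil\beta(\eta_a)\rceil\le\beta(\eta_a)+\nu_a$.

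Let $\sigma=\sigma_1\cdots\sigma_m$ be the chain obtained for $a=m$. It belongs to the catalogue and dominates $\omega$.

**Step 3: Comparing costs.** For a heavy piece $\omega_i=(j)$, let $\varphi_i=f(x_j^\omega)$. For a light piece $\omega_i$, let $\varphi_i=f(x_j^\omega)$ with $j$ the last task of $\omega_{i-1}$, or $\varphi_i=\rho$ if $i=1$. The sequence $\varphi_i$ is non-increasing.

Every task $j\in\sigma_i$ satisfies $f(x_j^\sigma)\le\varphi_i$. For a heavy piece, its relief is $C(\sigma_{\le i-1})$ or $Q(\sigma_{\le i})$ by Lemma 2(a), so Property 3 applies. For a light piece with $i>1$, its relief is at least $Q(\sigma_{\le i-1})\ge Q(\omega_{\le i-1})$, which is at least the relief of the last task of $\omega_{i-1}$. Property 4 and summation by parts now give

$$
\operatorname{cost}_f(\sigma)\le\sum_i\beta(\sigma_i)\varphi_i\le\sum_i\beta(\omega_i)\varphi_i+7\sum_i\nu_i\varphi_i. \tag{11}
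$$

Define the *profile* $F$ of $\omega$ by $F(u)=f(x_j^\omega)$ for $u_j<u\le u_j+\beta_j$. Put $F(0)=\rho$, and $F(u)=0$ for $u>\beta(\omega)$. This function is non-increasing and has integral $\Phi$. Hence

$$
\sum_{\ell\ge1}\lambda_{\ell-1}F(y_\ell)\le\Phi. \tag{12}
$$

A light piece in cell $\ell$ has $\varphi_i\le F(y_\ell)$. The non-heavy tasks of that cell occupy disjoint subintervals $(u_j,u_j+\beta_j]$ of $(y_\ell,y_{\ell+1}+\mu_\ell]$. By (10), their total weight is at most $2\lambda_\ell$, and each has $f(x_j^\omega)\ge F(y_{\ell+2})$. Therefore

$$
\begin{aligned}
\sum_i\beta(\omega_i)\varphi_i-\Phi
&\le2\sum_{\ell\ge0}\lambda_\ell\big(F(y_\ell)-F(y_{\ell+2})\big)\\
&\le2(\lambda_0+\lambda_1)\rho+2\sum_{\ell\ge2}(\lambda_\ell-\lambda_{\ell-2})F(y_\ell)\\
&\le6W\rho+\frac4k\Phi.
\end{aligned} \tag{13}
$$

The last line uses $\lambda_\ell-\lambda_{\ell-2}\le2\lambda_{\ell-1}/k$ and (12).

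**Step 4: Choosing $s$.** A light piece either comes first in its cell, or directly follows a heavy piece with the same values of $\nu$ and $\varphi$. Thus

$$
\sum_i\nu_i\varphi_i\le\sum_\ell\mu_\ell F(y_\ell)+2\sum_{j\text{ heavy}}\mu_{\ell(j)}f(x_j^\omega). \tag{14}
$$

Sum (14) over $s=1,\dots,k$. The cells and $F$ do not depend on $s$. By (10), the values $\mu_\ell$ add up to at most $2\lambda_\ell$. Since $\lambda_\ell\le2\lambda_{\ell-1}$, (12) shows that the first terms contribute at most $2W\rho+4\Phi$.

A task $j$ is heavy only when $2^{-s}\lambda_{\ell(j)}<\beta_j$. By (10) and a geometric series, its values $\mu_{\ell(j)}$ for these $s$ add up to at most $4\beta_j$. The second terms therefore contribute at most $8\Phi$.

Hence some $s$ has $\sum_i\nu_i\varphi_i\le(2W\rho+12\Phi)/k$. For this $s$, (11) and (13) give

$$
\operatorname{cost}_f(\sigma)\le(1+88/k)\Phi+7W\rho.
$$

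Returning to the unrounded weights does not increase the left side, and adds an error of at most $(1+88/k)\rho\le W\rho$ on the right. This proves (9). □

## 6 Minimizing weighted average WCRT

One catalogue is accurate only over a bounded range of weights. Algorithm 2 combines catalogues of different scales by a shortest path computation. We may assume that some weight is positive, since otherwise all weights can be set to $1$.

Let $k=\lceil120/\varepsilon\rceil$ and $H=2D_{\max}$. Let $\hat h(x)$ be $h(x)$ rounded up to a power of $1+1/k$, with $\hat h(x)=H$ where $h(x)=\infty$. This function is non-increasing and takes values in $[1,H]$.

For a chain $\sigma$ with last task $j$, put $\rho(\sigma)=\hat h(x_j^\sigma)$, and put $\rho(\emptyset)=H$. The length of the arc from a chain $\sigma$ to a chain $\sigma'$ is

$$
\operatorname{len}(\sigma,\sigma')=\sum_{j\in\sigma'\setminus\sigma}\beta_j\min\{\hat h(x_j^{\sigma'}),\rho(\sigma)\}. \tag{15}
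$$

**Algorithm 2** Priority assignment for arbitrary weights

```
 1: compute all thresholds r_j and all steps of ĥ by binary search
 2: if some r_j is infinite, return unschedulable
 3: Nodes = {empty chain}
 4: for W = 1/(kH), and for each W = 2^e with integer e in [−k, log₂ β(Γ)] do
 5:     for each j in Γ and each j' in Γ ∪ {none} do
 6:         β' = β, with the weight of j' (if any) set to zero
 7:         for each σ in 𝒦(Γ − j, β', W) above which j is available do
 8:             add σ followed by j to Nodes
 9: if Nodes contains no complete chain, return unschedulable
10: in the complete digraph on Nodes with lengths (15), find a shortest
    path from the empty chain to a complete chain
11: concatenate the chains on this path, keeping only the first
    occurrence of each task, and return the resulting list
```

**Proof of Theorem 1** We check the running time, then the returned list, and finally the existence of a short path.

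**Step 1: Running time.** The function $\hat h$ has $O(k\log H)$ steps. Line 1 therefore uses $O(\|\Gamma\|^2/\varepsilon)$ evaluations, and no other line uses any. The number of catalogues is polynomial in $k$ and $\|\Gamma\|$, and so are the lengths of all numbers. The remaining time is thus $2^{2^{O(k)}}\|\Gamma\|^{O(1)}$.

**Step 2: A path yields a schedulable assignment.** Let $\pi$ be the returned list. It contains every task. Suppose that $j$ first occurs in the node $\sigma'$, and let $\sigma$ be the previous node on the path. In $\pi$, task $j$ is preceded by all of $\sigma$ and by all its predecessors in $\sigma'$. Lemma 2 gives

$$
x_j^\pi\ge x_j^{\sigma'}\ge r_j\qquad\text{and}\qquad x_j^\pi\ge Q(\sigma).
$$

So $\pi$ is a complete chain, and it is schedulable by Lemma 3. If $\sigma$ is nonempty, $Q(\sigma)$ is at least the relief of its last task. Hence $\hat h(x_j^\pi)\le\min\{\hat h(x_j^{\sigma'}),\rho(\sigma)\}$ in all cases. Summing over $j$ shows that $\operatorname{cost}_{\hat h}(\pi)$ is at most the length of the path.

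**Step 3: A feasible instance has a short path.** Let $\omega$ be an optimal complete chain, and put $\Phi=\operatorname{cost}_{\hat h}(\omega)\ge1$. Define $u_j$ and the profile $F$ as in Lemma 8, now with the original integer weights and $f=\hat h$. Since $F$ is non-increasing with integral $\Phi$,

$$
\sum_{e\in\mathbb Z}2^eF(2^e)\le2\Phi.
$$

Hence, for some residue $c$ modulo $k$, the grid $\mathcal G=\{2^e:e\equiv c\pmod k\}$ satisfies

$$
\sum_{W\in\mathcal G}WF(W)\le2\Phi/k. \tag{16}
$$

Cut $\omega$ into nonempty consecutive blocks $0,\dots,p$. Block $0$ contains the tasks with $u_j=0$. The other tasks are grouped by the largest grid point not exceeding $u_j$. Let $W_b$ be this point for block $b\ge1$, and put $W_0=1/(kH)$. All these values are tried in Line 4.

Let $j_b$ be the last task of block $b$, and let $\Phi_b$ be the contribution of the block to $\Phi$. Put $\rho_b=\hat h(x_{j_b}^\omega)$ and $\rho_{-1}=H$. For $b\ge1$, the definition of the blocks gives

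$$
u_{j_{b-1}}<W_b\le u_{j_{b-1}}+\beta_{j_{b-1}},\qquad\text{so that}\qquad\rho_{b-1}=F(W_b). \tag{17}
$$

For each $b$, apply Lemma 8 to the prefix of $\omega$ that ends just before $j_b$. Use the task set $\Gamma-j_b$, the scale $W_b$, the function $f=\min\{\hat h,\rho_{b-1}\}$, and the weights in which $\beta_{j_{b-1}}$ is set to zero. For $b=0$, the weights are unchanged. The lemma applies because the prefix has weight at most $u_{j_b}<2^kW_b$.

We obtain a catalogue member that dominates this prefix. Task $j_b$ is available above it, with at least the relief it has in $\omega$. Appending $j_b$ gives a node $\sigma_b$ with $\rho(\sigma_b)\le\rho_b$. The node $\sigma_p$ is complete, because a subset of $\Gamma-j_p$ that dominates $\Gamma-j_p$ must equal it.

Put $\sigma_{-1}=\emptyset$ and consider the path $\sigma_{-1},\sigma_0,\dots,\sigma_p$. The prefix before $j_0$ has weight zero, so by (9) the first arc has length at most $\Phi_0+8/k$.

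For $b\ge1$, the arc into $\sigma_b$ does not charge $j_{b-1}$, since this task belongs to $\sigma_{b-1}$. Its length is therefore at most the left side of (9) plus $\beta_{j_b}\rho_b$. By (17), the tasks preceding $j_{b-1}$ in $\omega$ contribute at most $W_b\rho_{b-1}$ to the cost of the prefix. Thus

$$
\begin{aligned}
\operatorname{len}(\sigma_{b-1},\sigma_b)&\le(1+88/k)(\Phi_b+W_b\rho_{b-1})+8W_b\rho_{b-1}\\
&\le(1+88/k)\Phi_b+10\,W_bF(W_b).
\end{aligned}
$$

By (16) and $\Phi\ge1$, the whole path has length at most $(1+116/k)\Phi$. Step 2 now gives

$$
\operatorname{cost}_h(\pi)\le(1+116/k)(1+1/k)\operatorname{cost}_h(\omega)\le(1+\varepsilon)\operatorname{cost}_h(\omega).
$$

By Lemma 3, the objective values in (2) exceed these costs by the same nonnegative constant. This completes the proof. □

## 7 Complexity of exact optimization

The following hardness result holds on systems whose delay curve has a closed form. The difficulty thus comes from the weights, and not from response time analysis.

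**Theorem 9** *For each $\theta\in\{0,1\}$, problem (2) is strongly NP-hard, even if $D_i=T_i$ for all tasks and there are only two periods, one dividing the other. Unless P = NP, no algorithm achieves the factor $1+\varepsilon$ in time polynomial in $\|\Gamma\|$, $D_{\max}$ and $1/\varepsilon$.*

**Proof** We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson 1979). Its input consists of integers $B$ and $a_1,\dots,a_{3m}\in(B/4,B/2)$ with $\sum_ia_i=mB$. The question is whether the $a_i$ can be split into $m$ groups of sum $B$. We create the following tasks.

- A *clock* has WCET $1$, period $3B+1$, and a weight $\beta_0$ specified below.
- There are $3m$ *small* tasks with $C_i=\beta_i=a_i$, and $m$ *large* tasks with $C_i=\beta_i=2B$. Together they form the *payload*.
- A *guard* has WCET $2B$ and weight $0$.

All tasks except the clock have period $(m+2)(3B+1)$, and deadlines equal periods. For $v=C(\Gamma)-1-x\ge1$, (4) gives $h(x)=v+\lceil v/(3B)\rceil$.

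Call an assignment *normal* if the clock has the highest priority and the guard the lowest. In a normal assignment, the clock has WCRT $1+2B\theta$, and every other WCRT is at most $(m+1)(3B+1)+2B$. Every normal assignment is therefore schedulable.

Fix a normal assignment. For a payload task $i$, let $p_i$ be the total WCET of the payload tasks of higher priority. Its value of $v$ is $v_i=p_i+C_i$ if $\theta=0$, and $v_i=p_i+2B$ if $\theta=1$. The sum $\sum_iC_ip_i$ equals the sum of $C_iC_j$ over all unordered payload pairs, so it does not depend on the order. The payload thus contributes a known constant plus

$$
\Psi=\sum_iC_i\lceil v_i/(3B)\rceil
$$

to the objective. Note that the intervals $(p_i,p_i+C_i]$ partition $(0,3mB]$.

**Case 1** $\theta=0$. We have $\Psi\ge\sum_{v=1}^{3mB}\lceil v/(3B)\rceil$. Equality holds exactly when no interval has a multiple of $3B$ in its interior. The payload then splits into $m$ groups of WCET $3B$. Each group contains at most one large task, hence exactly one, together with small tasks of total WCET $B$.

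**Case 2** $\theta=1$. For $b=1,\dots,m$, let $c_b=(3b-2)B$. Let $o_b=p_i+C_i-c_b$, where $i$ is the task with $p_i\le c_b<p_i+C_i$. For an integer $v\in(p_i,p_i+C_i]$, the difference $\lceil(v+2B)/(3B)\rceil-\lceil v_i/(3B)\rceil$ counts the points $c_b$ in $[p_i,v)$. Hence

$$
\Psi=\sum_{v=1}^{3mB}\Big\lceil\frac{v+2B}{3B}\Big\rceil-\sum_{b=1}^mo_b\ \ge\ \sum_{v=1}^{3mB}\Big\lceil\frac{v+2B}{3B}\Big\rceil-2mB.
$$

Equality holds exactly when a large task starts at every $c_b$. The small tasks then fill $m$ gaps of length $B$.

Conversely, in each case a 3-partition gives an order that attains equality. So the payload contribution has an explicit integer lower bound $\Lambda$, which some normal assignment attains if and only if a 3-partition exists.

Put $\beta_0=\Lambda+1$, and consider the target value $\Lambda^*=(1+2B\theta)\beta_0+\Lambda$. If the clock does not have the highest priority, its WCRT is at least $2+2B\theta$, and the target is exceeded. Any other schedulable assignment becomes normal when the guard is moved to the bottom. This decreases no other task's relief, so it does not increase the objective. Hence the optimum is at most $\Lambda^*$ exactly when a 3-partition exists.

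All numbers are polynomially bounded in $m$ and $B$, which proves strong NP-hardness. Objective values are integers, so a $(1+\varepsilon)$-approximation with $\varepsilon=1/(\Lambda^*+1)$ would decide the instance. □

## 8 Applicability to other objectives and models

Sections 4–6 use the task model only through the thresholds and the monotonicity of the delay curve. This gives three extensions.

The *first* concerns nonlinear costs. Let $g$ be non-decreasing, positive integer valued and computable in polynomial time. Theorem 1 holds for the objective $\sum_i\beta_ig(d_i)$, if the length of $g(D_{\max})$ is counted in $\|\Gamma\|$. We keep the thresholds, round $g\circ h$ in place of $h$, and take $H=2g(D_{\max})$. For preemptive systems, this covers weighted sums of squared WCRTs, for example.

The *second* concerns integer release jitters $J_j\ge0$. The ceilings in (1) become $\lceil(t+J_j)/T_j\rceil$, and $R_i=J_i+d_i+\theta C_i$. Change the ceilings in (4) in the same way, and define $r_j$ by $h(x)\le D_j-J_j-\theta C_j$. The proof of Lemma 3 then gives $d_i\le d_j\le T_j-J_j$, so the added terms still vanish. Theorem 1 therefore holds with jitter.

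The *third* is a classical sequencing problem.

**Corollary 10** *Minimizing total weighted completion time on one machine, with a common release time and hard deadlines, admits an EPTAS.*

**Proof** Take $\theta=0$ and give every job the period $D_{\max}$. An order is schedulable exactly when the corresponding job sequence meets all deadlines, and the WCRTs are then the completion times. Each evaluation takes polynomial time, so Theorem 1 applies. □

## 9 Related work

Priority assignment for schedulability goes back to Liu and Layland (1973). Audsley (2001) gives the general lowest-priority-first method, and Davis et al. (2016) survey the area. Objectives that depend on the values of the WCRTs have been treated by branch-and-bound (Mancuso et al. 2014) and by integer programming (Lukasiewycz et al. 2016).

The closest work is Zhao and Zeng (2019). Their Theorem 1 gives conditions on a response time analysis under which WCET Monotonic is optimal, and they verify these conditions for the two analyses considered here. Lemma 5 restates their exchange. Their monotonicity lemmas, and their observation that an exchanged task interferes only once, are the starting point of Lemma 3. Their framework of Maximal Unschedulable Deadline Assignments also accepts additional linear constraints, which we do not treat.

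In machine scheduling, the counterpart of WCET Monotonic is the backward rule of Smith (1956) for total completion time with deadlines. The weighted version is strongly NP-hard (Lenstra et al. 1977), and Posner (1988) analyzes a greedy heuristic for it. It is a special case of scheduling with job-dependent cost functions. For that problem, Cheung et al. (2017) give a $(4+\varepsilon)$-approximation, Höhn et al. (2018) obtain optimal cost at speed $1+\varepsilon$, and Antoniadis et al. (2017) give a quasi-polynomial approximation scheme. Armbruster et al. (2025) obtain the factor $2+\varepsilon$ with release dates in quasi-polynomial time, for quasi-polynomially bounded processing times. Lemma 3 turns the preemptive case of (2) into a problem of this type. It does not do so for the non-preemptive case, where the delay also depends on the longest task of lower priority.

Megow and Verschae (2018) give an EPTAS for a weighted common cost function without deadlines, with a better dependence on $\varepsilon$ than ours. We take from them the principle of rounding only along the weight axis, the geometric cells on that axis, and the distinction between heavy and light tasks. The underlying picture is the two-dimensional Gantt chart of Eastman et al. (1964). Without deadlines, light jobs can simply be selected by the ratio of size to weight. With deadlines, a task of poor ratio may be needed to make others available. Lemmas 6 and 7 overcome this obstacle, also in the presence of blocking.

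The dynamic program in Lemma 4 is a two-pointer variant of the one by Lawler and Moore (1969). The averaging arguments in (14) and (16) are instances of the shifting technique (Hochbaum and Maass 1985). The preemptive case of Theorem 9 adapts known reductions with weights equal to sizes, for machines with unavailable periods (Wang et al. 2005) and for piecewise linear costs (Höhn and Jacobs 2015).

## 10 Conclusion

We have shown that the weighted average WCRT of constrained-deadline tasks can be minimized within any factor $1+\varepsilon$ while every deadline is met. This holds for the exact preemptive analysis and the sufficient non-preemptive analysis. Apart from polynomially many pseudo-polynomial fixed-point computations, the algorithm is an EPTAS, and a fully polynomial scheme is impossible unless P = NP.

The dependence on $1/\varepsilon$ is doubly exponential, so the algorithm is not meant for direct use in design tools. We leave open whether this dependence can be made singly exponential, and whether the result extends to the exact non-preemptive analysis or to end-to-end constraints.
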